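# THE COST OF A MULTIPLICATIVE HALF-QUADRATIC STEP IN GAUSSIAN IMAGE DEBLURRING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In image deblurring, a step of additive half-quadratic minimization takes a few fast Fourier transforms. A multiplicative step requires solving a linear system made of a convolution and a weighted grid Laplacian. Either term alone admits a nearly linear time solver, and we ask whether their sum does. We consider periodic images of $p$ pixels, a Gaussian blur of width $w$, first-order differences, four standard potentials, worst-case data with $O(\log p)$ digits, and inverse polynomial accuracy. For $w^2=O(\log p)$, we prove that the multiplicative step is equivalent, up to logarithmic factors, to solving an arbitrary polynomially conditioned system of local equations on a two-dimensional grid. It is therefore at least as hard as a polynomially conditioned dense system of order about $\sqrt p$, and so is the computation of the minimizer by any method. Time $p^{1+o(1)}$ is achievable when $w^2=o(\log p)$. Achieving it for $w^2=\lceil\tau\log p\rceil$, with any fixed $\tau>0$, would solve large batches of such dense systems in almost quadratic time per system. If the penalty acts on pixel values instead of differences, the step takes nearly linear time throughout the range $w^2=O(\log p)$.

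**Key words.** half-quadratic regularization, image deblurring, Gaussian blur, structured linear systems, computational complexity

**AMS subject classifications.** 65F22, 65Y20, 68Q17, 94A08

**1. Introduction.** We consider the restoration of an $N\times N$ image $x\in\mathbb R^p$, $p=N^2$, from data $y$ by minimizing

$$J(x)=\|Ax-y\|^2+\beta\sum_i\phi(g_i^Tx).\tag{1.1}$$

The boundary conditions are periodic. The rows $g_i^T$ of the matrix $G$ are the horizontal and vertical first-order differences. The matrix $A$ is the convolution with the Gaussian $\exp(-\|j\|^2/(2w^2))$, $j\in\mathbb Z^2$, normalized to have sum one, where $w\ge1$. The potential $\phi$ is one of

$$\sqrt{\alpha+t^2},\qquad \log\cosh(\alpha t),\qquad \frac{|t|}{\alpha}-\log\Big(1+\frac{|t|}{\alpha}\Big),\qquad \begin{cases}t^2/2,&|t|\le\alpha,\\ \alpha|t|-\alpha^2/2,&|t|>\alpha,\end{cases}$$

and $\alpha,\beta>0$ are fixed rational numbers. In each case $\sigma(t)=\phi'(t)/t$, extended by $\sigma(0)=\phi''(0)$, satisfies

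$$\frac{c_1}{1+|t|}\le\sigma(t)\le\frac{c_2}{1+|t|},\qquad 0\le\phi''(t)\le\sigma(t)\le\sigma(0),\tag{1.2}$$

with constants $c_1,c_2>0$ and wherever $\phi''$ exists.

The *multiplicative* form of half-quadratic minimization, due to Geman and Reynolds [6], iterates the map

$$F(x)=H(b)^{-1}2A^Ty,\qquad H(b)=2A^TA+\beta G^T\operatorname{diag}(b)G,\qquad b_i=\sigma(g_i^Tx).\tag{1.3}$$

The *additive* form, due to Geman and Yang [7], iterates $x\mapsto x-\mathcal H^{-1}DJ(x)$, where $\mathcal H=2A^TA+\beta\sigma(0)G^TG$ is diagonalized by the fast Fourier transform (FFT).

Nikolova and Ng [13] obtained a better convergence bound for the multiplicative form. They nevertheless recommend the additive form, because its steps are cheap while the weights in (1.3) destroy the Toeplitz structure. Since then, weighted Laplacian systems have become solvable in nearly linear time for all positive weights [15, 9]. Each term of $H(b)$ thus has a fast solver, and one may suspect that the difference in cost reflects only the lack of a good preconditioner. Preconditioners for such sums were proposed in [1, 16].

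We ask whether the multiplicative step is intrinsically more expensive than the additive one. We show that it is, unless dense linear systems can be solved in almost quadratic time.

The reason is that the edges of $x$ can be used to program the map $F$. Take any system of local equations on a two-dimensional grid, not necessarily symmetric or definite, whose integer coefficients, number of unknowns and equations per cell, and inverse are bounded by $R$. By Theorem 2.2, one step from a suitable piecewise constant image of high contrast solves this system approximately as soon as $w^2\ge C\log R$. The constant does not depend on the size of the grid. The matrix is encoded entirely in the edge set, and the blur is always the Gaussian.

The closest earlier work is that of Kyng and Zhang [10], who proved that several generalizations of Laplacian systems, including certain total variation matrices, are as hard as general linear systems. Ding et al. [5] did the same for Laplacians of two-dimensional complexes. In those reductions the underlying graph or complex is built to suit the given system. Here the graph is the pixel grid, the variable term is an ordinary Laplacian, and the other term has a single parameter. From [10, 5] we borrow the reduction to three-term equations by binary expansion. We also use the linear version of the classical planar crossover [12]. The new part is the realization of these equations by blurred segmentations.

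**Organization of the paper.** Section 2 contains the construction. In section 3 we compare the step and the minimization of $J$ with grid systems and dense systems. Section 4 identifies cases in which the step is cheap and locates the critical width of the blur. Section 5 concludes, and two auxiliary proofs are given in the appendix.

**Notations.** Pixels are written $j=(j_1,j_2)\in\mathbb Z_N^2$, and images are identified with periodic functions on $\mathbb Z^2$. Connectedness refers to the four nearest neighbors. The indicator of a set $B$ is $\mathbb 1_B$. The Euclidean and spectral norms are written $\|\cdot\|$. The letter $C$ denotes constants that depend only on $\phi$ and $\beta$ and may change from line to line. The symbol $\tilde O$ hides powers of the logarithm.

**2. The multiplicative step as a solver of grid systems.**

**2.1. Preliminary facts.** The matrix $A$ is symmetric. By Poisson summation, its eigenvalue on $e_\theta(j)=e^{\mathrm i\theta\cdot j}$ is $\hat A(\theta)=h(\theta_1)h(\theta_2)$, where

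$$h(t)=\frac{\sum_{l\in\mathbb Z}e^{-w^2(t+2\pi l)^2/2}}{\sum_{l\in\mathbb Z}e^{-2\pi^2w^2l^2}}.$$

We have

$$e^{-w^2t^2/2}\le h(t)\le\min\{1,\,3e^{-w^2t^2/2}\},\qquad |t|\le\pi.\tag{2.1}$$

The lower bound follows by pairing the terms $l$ and $-l$. For the upper bound, $h$ is a characteristic function, and for $0\le t\le\pi$ the ratio of term $l$ to term $0$ in the numerator is at most $e^{-2\pi^2l^2}$ if $l\ge1$ and at most $e^{-2\pi^2|l|(|l|-1)}$ if $l\le-1$. Consequently

$$H(b)\succeq2A^TA\succeq2e^{-2\pi^2w^2}I\qquad\text{whenever all }b_i\ge0.\tag{2.2}$$

The function $J$ is strongly convex with the same modulus, and we denote its minimizer by $\hat x$.

A *grid matrix with parameters* $(m,K,R)$, where $R\ge\max\{2,K\}$, is a nonsingular square integer matrix $M$ with the following properties:

(a) its unknowns $v$ and equations $e$ are attached to the cells of an $m\times m$ grid, with at most $K$ of each in a cell;

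(b) $M_{ev}=0$ unless the cells of $e$ and $v$ are at $\ell_\infty$-distance at most one;

(c) $|M_{ev}|\le R$ for all $e,v$, and $\|M^{-1}\|\le R$.

We first rewrite $Mz=f$ as a planar system of three-term equations. A *diagram of side $L$* consists of some points of $\{1,\dots,L\}^2$, called *adders*, and of pairwise disjoint connected subsets containing no adder, called *nets*. The north, south, and west neighbors of each adder $a$ must belong to nets. These nets are denoted $\mathrm n(a),\mathrm s(a),\mathrm w(a)$ and need not be distinct. Given a number $d_a$ for each adder and a value $\xi_\nu$ for each net $\nu$, the *residual* $r(\xi)$ has entries

$$r_a(\xi)=\xi_{\mathrm n(a)}+\xi_{\mathrm s(a)}+\xi_{\mathrm w(a)}-d_a.$$

LEMMA 2.1. *For every grid matrix $M$ one can construct, in time $\tilde O(L^2)$, a diagram of side $L=O(mK^2\log R)$ whose nets have at most $R^C$ points, together with distinct adders $a_e$ and nets $\nu_v$, such that the following holds. Given a real vector $f$, put $z=M^{-1}f$, $d_{a_e}=3f_e$, and $d_a=0$ for all other adders. Then*

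(i) *there is $\xi^*$ with $r(\xi^*)=0$ and $\|\xi^*\|\le R^C\|z\|$;*

(ii) *every $\xi$ satisfies $\|(\xi_{\nu_v})_v-z\|\le R^C\|r(\xi)\|$.*

The proof is given in section 6.1 in the appendix.

**2.2. Encoding a system in the edges of an image.** Each net will become a thin region on which the image is almost constant, and all other pixels will be left free. The free pixels can make a thin region invisible after blurring. At an adder, three regions are interleaved so as to fill a solid rectangle. The free pixels cannot hide the mean value in the middle of this rectangle, so the data term imposes the equation of the adder.

THEOREM 2.2. *There is a constant $C$ with the following property. Let $M$ be a grid matrix with parameters $(m,K,R)$, let $w\ge1$, and let $N\ge Cmw^2K^2\log R$ be a multiple of $6$. One can construct, in time $\tilde O(N^2)$, a partition of $\mathbb Z_N^2$ into connected parts, a rectangle $B_e$ for each equation, and a pixel $j_v$ for each unknown, for which the following holds.*

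*Suppose that $b_i=\sigma(0)$ for the differences inside a part and $0\le b_i\le\delta$ for all others. For any real vector $f$, put*

$$z=M^{-1}f,\qquad y=A\sum_ef_e\mathbb 1_{B_e},\qquad u=H(b)^{-1}2A^Ty.$$

*Then*

$$\|(u(j_v))_v-z\|\le(Rw)^C\big(e^{-w^2/72}+\sqrt\delta\,\big)\|z\|.\tag{2.3}$$

*In particular, if $x$ is constant on each part and jumps by at least $\gamma$ between adjacent parts, then (2.3) holds for $u=F(x)$ with $\delta=c_2/\gamma$.*

*Proof.* Take the diagram of Lemma 2.1 and put

$$k=\lceil5w^2\rceil,\qquad n=12k,\qquad\Gamma=(3,3)+6\mathbb Z^2.$$

The hypothesis on $N$ ensures that $N\ge30k(L+1)$.

*The partition.* Dilate the diagram by the factor $30k$. We assign a set of pixels $W_\nu$ to each net $\nu$. It contains the dilated points of $\nu$ and the straight segments, one pixel wide, that join the dilates of neighboring points of $\nu$.

Near an adder $a$, use coordinates centered at its dilate, and let $B_a=(-n,n]\times[-n,n]$. The pixels with $-n<j_1\le n$ and $|j_2|\le n+2$ are assigned to the nets $\mathrm n(a),\mathrm s(a),\mathrm w(a)$ as follows.

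| $j_1 \bmod 6$ | 1 | 2 | 3 | 4 | 5 | 0 |
|---|---|---|---|---|---|---|
| $j_2=n+2$ | n | n | n | n | n | n |
| $j_2=n+1$ | w | w | w | w | n | n |
| $-n\le j_2\le n$ | w | s | s | w | n | n |
| $j_2=-n-1$ | w | s | s | w | w | w |
| $j_2=-n-2$ | s | s | s | s | s | s |

The pixels marked n form a comb hanging from the top row, and those marked s form a comb standing on the bottom row. The pixels marked w form a path that starts in the leftmost column and winds between the combs. Join these three sets to the dilated north, south, and west neighbors of $a$ by segments along the coordinate axes, assigned to the respective nets.

Since $n+2<15k$, the sets $W_\nu$ are connected and pairwise disjoint. Moreover $V:=\max_\nu|W_\nu|\le k^2R^C$.

Call $[-2k,2k]^2\subset B_a$ the *core* of $a$. Let $\Omega_\nu$ be obtained from $W_\nu$ by deleting the points of $\Gamma$ that lie in no core. All the segments have one coordinate divisible by $6$, and the four outer rows of the table avoid $\Gamma$. Hence points are deleted only from the columns $j_1\equiv3$ of the rectangles $B_a$. The adjacent columns $j_1\equiv2$ belong to the same net and remain intact, so $\Omega_\nu$ is connected.

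The parts of the partition are the sets $\Omega_\nu$ and the remaining single pixels. Note that the $\Omega_\nu$ cover every core. Fix a pixel $j_\nu\in\Omega_\nu$ for each net, and put $j_v=j_{\nu_v}$ and $B_e=B_{a_e}$. Then $y=Au_d$, where

$$u_d=\sum_a\frac{d_a}3\mathbb 1_{B_a}.$$

Let $G_0$ consist of the rows of $G$ whose two pixels lie in the same part. We show first that an image which fits the data and is nearly constant on the parts nearly solves the diagram.

LEMMA 2.3. *For any image $u$, the values $\xi_\nu=u(j_\nu)$ satisfy*

$$\|r(\xi)\|\le3\|Au-y\|+3V\|G_0u\|.$$

*Proof of Lemma 2.3.* Let $\psi$ be the law of $(X_1+U,X_2)$, where the three variables are independent, $X_1+k$ and $X_2+k$ are binomial with parameters $(2k,\frac12)$, and $U$ is uniform on $\{0,\dots,5\}$. It is supported in $[-2k,2k]^2$ and gives mass $1/6$ to each residue of $j_1$ modulo $6$. By (2.1), for $\theta\in[-\pi,\pi]^2$,

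$$|\hat\psi(\theta)|\le\cos^{2k}(\theta_1/2)\cos^{2k}(\theta_2/2)\le e^{-k\|\theta\|^2/4}\le\hat A(\theta).$$

Let $\psi_a$ be the translate of $\psi$ to the core of $a$. The numbers $\langle\psi_a,u-u_d\rangle$ are distinct samples of the correlation of $u-u_d$ with $\psi$. Parseval's identity therefore gives

$$\sum_a\langle\psi_a,u-u_d\rangle^2\le\|A(u-u_d)\|^2=\|Au-y\|^2.\tag{2.4}$$

Let $\bar u$ equal $\xi_\nu$ on each $\Omega_\nu$ and $u$ elsewhere. Summing differences along a simple path in $\Omega_\nu$ and applying the Cauchy–Schwarz inequality yields $\|\bar u-u\|\le V\|G_0u\|$. The $\psi_a$ have disjoint supports and norms at most one, so

$$\sum_a\langle\psi_a,\bar u-u\rangle^2\le V^2\|G_0u\|^2.\tag{2.5}$$

In a core, each of the marks n, s, w occupies two residues of $j_1$. Hence $\langle\psi_a,\bar u-u_d\rangle=r_a(\xi)/3$, and the lemma follows from (2.4) and (2.5). $\square$

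Conversely, an exact solution of the diagram extends to an image that fits the data very closely.

LEMMA 2.4. *If $r(\xi^*)=0$, there is an image $u^*$ such that*

$$G_0u^*=0,\qquad\|u^*\|\le Ck^2\sqrt V\|\xi^*\|,\qquad\|Au^*-y\|\le Ck^2e^{-w^2/72}\sqrt V\|\xi^*\|.$$

*Proof of Lemma 2.4.* Let $P$ be the operator that samples an image on $\Gamma$ and interpolates the samples back to all pixels, using in each coordinate the Lagrange polynomial on $k$ nodes to each side. This is the interpolation rule of Deslauriers and Dubuc [4]. There is a function $\ell$ on $\mathbb Z$, vanishing outside $[-6k,6k]$, such that

$$P_{jj'}=\ell(j_1-j_1')\,\ell(j_2-j_2')\,\mathbb 1_\Gamma(j').$$

Since constants are reproduced, $\ell$ has sum one on each residue class modulo $6$. We prove in section 6.2 that

$$\|P\|\le24k^2,\qquad\|A(I-P^T)\|\le90k^2e^{-w^2/72}.\tag{2.6}$$

Define

$$u_0=\sum_\nu\xi^*_\nu\mathbb 1_{W_\nu},\qquad u^*=u_0-P^T(u_0-u_d).$$

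The correction $P^T(u_0-u_d)$ is supported on $\Gamma$. At a point of $\Gamma$ in the core of $a$, it involves only pixels of $[-8k,8k]^2\subset B_a$. There $u_0-u_d$ depends only on $j_1$ modulo $6$, and its mean over a period is $r_a(\xi^*)/3=0$. By the summation property of $\ell$, the correction vanishes at that point. Thus $u^*=\xi^*_\nu$ on $\Omega_\nu$, which gives $G_0u^*=0$.

On each $B_a$ the value of $u_d$ is the mean of $u_0$. Hence $\|u_0-u_d\|\le\|u_0\|\le\sqrt V\|\xi^*\|$. Since

$$Au^*-y=A(I-P^T)(u_0-u_d),$$

both estimates follow from (2.6). $\square$

We can now finish the proof of the theorem. The image $u=H(b)^{-1}2A^Ty$ minimizes

$$E(u')=\|Au'-y\|^2+\frac\beta2\sum_ib_i(g_i^Tu')^2.$$

Let $\xi^*$ be given by Lemma 2.1(i) and $u^*$ by Lemma 2.4. As $\|G\|^2\le8$,

$$\|Au-y\|^2+\frac{\beta\sigma(0)}2\|G_0u\|^2\le E(u)\le E(u^*)\le\|Au^*-y\|^2+4\beta\delta\|u^*\|^2.$$

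The right side is at most $(Rw)^C(e^{-w^2/36}+\delta)\|z\|^2$. Lemma 2.3 and Lemma 2.1(ii) now give (2.3). The last assertion follows from (1.2). $\square$

**3. Computational cost.**

**3.1. Preliminary facts.** We count bit operations on a random access machine. Each problem below depends on a constant $c\ge1$, called its *level*. Input vectors are written in binary fixed-point notation.

- STEP. Given $N$, an integer $w^2$ with $1\le w^2\le c\log p$, and images $x,y$ with at most $c\log p$ digits per entry, compute $F(x)$ with error at most $p^{-c}$.
- MIN. Given the same data, compute $\hat x$ with error at most $p^{-c}$.
- GRID. Given a grid matrix with $K\le\log^cm$ and $R\le m^c$, and $f$ with at most $c\log m$ digits per entry, compute $M^{-1}f$ with error at most $m^{-c}$.
- DENSE. Do the same for an arbitrary integer matrix $M$ of order $m$ with $|M_{ij}|\le m^c$ and $\|M^{-1}\|\le m^c$.

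The *size* of an instance is $p$ for the first two problems and $m^2$ for the last two. We write $\mathrm X\le\mathrm Y$ if, for every $c$, there is $c'$ such that an instance of X of size $s$ and level $c$ can be solved with $\tilde O(s)$ operations and $O(\log s)$ calls to Y at size $\tilde O(s)$ and level $c'$. In this model an additive step costs $\tilde O(p)$.

**3.2. Equivalence with grid systems.**

THEOREM 3.1. *We have*

$$\mathrm{DENSE}\le\mathrm{GRID},\qquad\mathrm{GRID}\le\mathrm{STEP},\qquad\mathrm{STEP}\le\mathrm{GRID},\qquad\mathrm{GRID}\le\mathrm{MIN}.$$

*Proof.* DENSE $\le$ GRID. Place unknowns $z_{ij},s_{ij}$ in cell $(i,j)$, put $s_{i0}=0$, and impose

$$z_{ij}=z_{i-1,j}\ \ (i\ge2),\qquad s_{ij}=s_{i,j-1}+M_{ij}z_{ij},\qquad s_{im}=f_i.$$

These are $2m^2$ local equations, at most three per cell, and they imply $M(z_{1j})_j=f$. If the homogeneous equations hold with errors at most $\eta$, then $\|M(z_{1j})_j\|\le m^{O(c)}\eta$, and hence all unknowns are at most $m^{O(c)}\eta$ in modulus. We have thus obtained a grid matrix with $K=3$ and $R=m^{O(c)}$.

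GRID $\le$ STEP. There is a constant $C_1$ such that the term $(Rw)^Ce^{-w^2/72}$ in (2.3) is at most $1/4$ whenever

$$w^2\ge C_1\log R.\tag{3.1}$$

Choose an integer $w^2=O(\log m)$ satisfying (3.1), and $N=\tilde O(m)$ as in Theorem 2.2. Number the parts of the partition, and let $x$ equal $\gamma$ times the number of the part. A polynomially bounded integer $\gamma\ge2\alpha$ makes the other term of (2.3) at most $1/4$. Then $F(x)$ determines $z$ with error at most $\|z\|/2$.

The data $y$ are computed by FFT. By (2.2), $\|H(b)^{-1}\|$ is polynomially bounded. Therefore rounding $y$ to $O(\log m)$ digits and calling STEP at a sufficiently high level adds an error of at most $\varepsilon=m^{-c}/3$.

Now apply the same procedure to the residual of the current approximation and add the resulting correction. The norms $\eta_t$ of the successive errors satisfy $\eta_{t+1}\le\eta_t/2+\varepsilon$. After $O(\log m)$ calls the error is at most $3\varepsilon$, and all numbers have $O(\log m)$ digits throughout.

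STEP $\le$ GRID. The formula for $h$ gives $h(\mathrm is)\le e^{w^2s^2/2}$ for real $s$. By Chernoff's bound, the kernel of $A^TA$ has mass at most $4e^{-\rho^2/(4w^2)}$ outside $[-\rho,\rho]^2$. Truncate it at a suitable integer $\rho=O(\log p)$, and round the matrix and right side of (1.3) to $O(\log p)$ digits. By (2.2), this can be done so that the solution changes by at most $p^{-c}/2$ and the inverse remains polynomially bounded. Multiply the system by a power of two to make it integral.

Attach pixel $j$ to the cell $(\lfloor|j_1|/\rho\rfloor,\lfloor|j_2|/\rho\rfloor)$, where $|\cdot|$ is the distance to zero in $\mathbb Z_N$. After adding empty cells, this is an instance of GRID with $m=N$ and $K\le4\rho^2$.

GRID $\le$ MIN. Take $x$ and $y$ as in the reduction to STEP. By (1.2), the weights $b_i=\phi''(g_i^Tx)$ also satisfy the hypothesis of Theorem 2.2 with $\delta=c_2/\gamma$. It is enough to obtain $u=H(b)^{-1}2A^Ty$ from a call to MIN.

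For $t>0$, let $J$ be the cost function with data

$$y_t=Ax+\frac\beta2A^{-1}G^T\phi'(Gx)+ty,\tag{3.2}$$

where $\phi'$ acts componentwise. If $s=0$ or $|s|\ge2\alpha$, then

$$|\phi'(s+s')-\phi'(s)-\phi''(s)s'|\le C|s'|^2\qquad\text{for all }s'.$$

Indeed, $\phi''$ is Lipschitz for the first three potentials. For the fourth, the left side vanishes if $|s'|\le\alpha$ and is at most $|s'|$ otherwise. Since $H(b)u=2A^Ty$, we have

$$DJ(x+tu)=\beta G^T\big(\phi'(Gx+tGu)-\phi'(Gx)-t\operatorname{diag}(b)Gu\big),$$

whose norm is at most $Ct^2\|u\|^2$. Strong convexity gives

$$\Big\|\frac{\hat x-x}t-u\Big\|\le Ce^{2\pi^2w^2}\,t\,\|u\|^2.$$

Both $e^{w^2}$ and $\|u\|$ are polynomially bounded. Hence an inverse polynomial $t$ yields any prescribed inverse polynomial accuracy. The vector (3.2) is computed by FFT. By strong convexity again, it may be rounded to $O(\log m)$ digits. $\square$

COROLLARY 3.2. *Let $\lambda\ge1$. STEP can be solved in time $p^{\lambda+o(1)}$ at every level if and only if GRID can be solved in time $m^{2\lambda+o(1)}$ at every level. Such a bound for STEP or for MIN implies that DENSE can be solved in time $m^{2\lambda+o(1)}$ at every level.*

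REMARK 1. Nested dissection [8, 11], applied to the truncated system above, computes the step in $\tilde O(p^{3/2})$ arithmetic operations. With fast multiplication of the dense blocks this becomes $p^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication; the recent preprint [14] gives $\omega\le9/4$. By Corollary 3.2, a solver for (1.3) with an exponent below $\omega/2$ would solve DENSE with an exponent below $\omega$.

REMARK 2. The hard matrices are not confined to badly chosen initial guesses. For the data (3.2) with $t=0$, the piecewise constant image $x$ is the minimizer of $J$. The hard matrix is then the matrix of the multiplicative iteration at its fixed point.

**4. When the multiplicative step is cheap.**

**4.1. The critical width of the blur.** The reduction to STEP uses a width $w$ with $e^{w^2}$ polynomially large and an image of polynomially large contrast. Standard preconditioning shows that both are needed. We use the following result [15, 9]: a positive definite, symmetric, diagonally dominant system with $s$ nonzero entries of logarithmic length and polynomial condition number can be solved to inverse polynomial accuracy in randomized time $\tilde O(s)$.

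LEMMA 4.1. *At each level, STEP can be solved in randomized time*

$$\tilde O\big(p\min\{e^{2\pi^2w^2},\,1+\|Gx\|_\infty\}\big),$$

*and MIN can be solved in time $\tilde O(pe^{2\pi^2w^2})$.*

*Proof.* Suppose that $\vartheta H_0\preceq H(b)\preceq H_0$. Richardson's iteration preconditioned by $H_0$ contracts the $H_0$-norm of the error by $1-\vartheta$. It needs $O(\vartheta^{-1}\log p)$ iterations, and errors made in the individual iterations accumulate by a factor of at most $\vartheta^{-1}$.

By (2.2), the diagonally dominant matrix $H_0=2I+\beta G^T\operatorname{diag}(b)G$ gives $\vartheta=e^{-2\pi^2w^2}$. By (1.2), the matrix $H_0=\mathcal H$ gives $\vartheta^{-1}=\sigma(0)/\min_ib_i=O(1+\|Gx\|_\infty)$. In both cases an iteration costs $\tilde O(p)$.

For MIN, use the additive iteration. Secant matrices of $DJ$ lie between $2A^TA$ and $\mathcal H$. The iteration therefore contracts the $\mathcal H$-norm of the error by $1-e^{-2\pi^2w^2}/C$, and the same count applies. $\square$

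Because (2.3) does not depend on $m$, the hardness begins exactly where this lemma stops giving almost linear time.

THEOREM 4.2. (i) *If $w^2=o(\log p)$, then STEP and MIN can be solved in randomized time $p^{1+o(1)}$ at every level.*

(ii) *Fix any $\tau>0$. Suppose that STEP or MIN, restricted to $w^2=\lceil\tau\log p\rceil$, can be solved in time $p^{1+o(1)}$ at every level. Then for every $c$ there is an integer $a$ such that any $n^{2a}$ instances of DENSE, of order $n$ and level $c$ and with unrelated matrices, can be solved together in time $n^{2+o(1)}$ per instance.*

*Proof.* Part (i) follows from Lemma 4.1.

For (ii), convert each dense system to a grid system on $n\times n$ cells, and place these side by side on a grid of side $m=n^{a+1}$. The resulting matrix is block diagonal, so it has $K=3$ and $R=n^{O(c)}$ independently of $a$.

Let $N$ be the least multiple of $6$ above $m\log^3m$. For large $n$ it satisfies the hypothesis of Theorem 2.2. Moreover $w^2\ge2\tau(a+1)\log n$, so (3.1) holds when $a$ is large enough. The reductions of Theorem 3.1 now solve all the systems in total time $p^{1+o(1)}=n^{2a+2+o(1)}$. $\square$

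**4.2. Regularization without differences.** One might attribute the hardness to the combination of an ill-conditioned blur with weights that are not translation invariant. This combination is not sufficient. If $G$ is replaced by $I$, the step is cheap for all weights.

The general decay estimate for inverses of band matrices [3] gives a localization length that grows like the square root of the condition number, hence exponentially in $w^2$. We obtain a length polynomial in $w$ by applying the conjugation argument of Combes and Thomas [2] to the Gaussian symbol. Local solves have been used in practice for Gaussian interpolation [17].

THEOREM 4.3. *Let $D$ be any nonnegative diagonal matrix, let $u=(2A^TA+D)^{-1}f$, and let $0<\varepsilon<1$. Each entry of $u$ can be computed with error at most $\varepsilon\|u\|_\infty$ by solving one positive definite system of order $O\big(w^4(w^2+\log(1/\varepsilon))^2\big)$. In particular, STEP with $G=I$ can be solved in time $\tilde O(p)$ at every level.*

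*Proof.* For $|t|\le\pi$ and real $s$,

$$h(t+\mathrm is)=e^{w^2s^2/2}\,h(t)\sum_l\mu_le^{-\mathrm iw^2s(t+2\pi l)},$$

where the probabilities $\mu_l$ are proportional to $e^{-w^2(t+2\pi l)^2/2}$. The ratio bounds following (2.1) give $\sum_l\mu_l|t+2\pi l|\le7$. Put $\kappa=1/(35w^2)$. For $s=\pm\kappa$, the sum in the display is $1+\zeta$ with $|\zeta|\le1/5$. Hence

$$\operatorname{Re}\big(h(t\pm\mathrm i\kappa)^2\big)\ge\tfrac12h(t)^2.\tag{4.1}$$

Extend $D,u,f$ periodically to $\mathbb Z^2$, and let $T$ be the convolution on $\mathbb Z^2$ with symbol $2\hat A^2$. Then $(T+D)u=f$. For a finite set $Q$, let $S_Q$ be the principal submatrix of $T+D$ on $Q$.

Let $\Lambda$ be multiplication by $e^{\pm\kappa j_1}$ or by $e^{\pm\kappa j_2}$. It commutes with $D$. By (4.1), $\Lambda T\Lambda^{-1}$ is a convolution whose symbol has real part at least $\hat A^2\ge e^{-2\pi^2w^2}$. The symmetric part of $\Lambda S_Q\Lambda^{-1}$ is therefore at least $e^{-2\pi^2w^2}I$, so $\|\Lambda S_Q^{-1}\Lambda^{-1}\|\le e^{2\pi^2w^2}$. The four choices of $\Lambda$ give

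$$|(S_Q^{-1})_{jj'}|\le e^{2\pi^2w^2}e^{-\kappa\|j-j'\|_\infty}.\tag{4.2}$$

Fix a pixel $j$ and take $Q=j+[-\rho,\rho]^2$. Then

$$u(j)-(S_Q^{-1}f|_Q)(j)=-\sum_{j'\in Q}\sum_{j''\notin Q}(S_Q^{-1})_{jj'}T_{j'j''}u(j'').$$

In this sum $\|j-j'\|_\infty+\|j'-j''\|_\infty>\rho$. The entries of $T$ are nonnegative, and

$$\sum_{j''}T_{j'j''}e^{\kappa\|j'-j''\|_\infty}\le8h(\mathrm i\kappa)^2\le9.$$

By (4.2), the error is at most $9(2\rho+1)^2e^{2\pi^2w^2-\kappa\rho}\|u\|_\infty$. It is at most $\varepsilon\|u\|_\infty$ for some $\rho=O(w^2(w^2+\log(1/\varepsilon)))$.

For STEP with $G=I$, this gives $\rho=O(\log^2p)$. Each local system has a polynomially bounded inverse, so it can be rounded and solved in polylogarithmic time. $\square$

**5. Concluding remarks.** For Gaussian deblurring with first-order differences and $w^2=O(\log p)$, a multiplicative step has the same worst-case complexity as a general polynomially conditioned grid system, up to logarithmic factors. The cost advantage of the additive step noted in [13] therefore cannot be removed by preconditioning, unless DENSE can be solved in almost quadratic time. The step takes almost linear time if $w^2=o(\log p)$, if the contrast is $p^{o(1)}$, or if the differences are replaced by pixel values.

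The hardness results are reductions, not unconditional lower bounds. The constants in the construction are large and the images are artificial, so the results leave room for preconditioners that work well on natural images.

**6. Appendix.**

**6.1. Proof of Lemma 2.1.** We begin with some planar networks of adders. The number $d_a$ is zero unless stated otherwise.

- A *constant* $\xi=t$ is an adder with all three ports on one net and $d_a=3t$.
- A *sign change* is an adder with one port held at the constant zero.
- A *sum* is an adder followed by a sign change. A *doubling* is a sum whose two inputs are the same net.
- A *crossing* has terminals $\xi_1,\xi_2,\xi_3,\xi_4$ in cyclic order, a central net $\xi_0$, and the three adders $\xi_i+\xi_{i+1}+\xi_0=0$, $i=1,2,3$. Each adder is drawn between its two terminals. On the terminals this imposes exactly $\xi_3=\xi_1$ and $\xi_4=\xi_2$.
- An *accumulation* is a crossing after which the vertical value, possibly with its sign changed, is added to the outgoing horizontal value. It is planar because the two wires concerned are consecutive in the cyclic order.
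- A *junction* is a single net with four terminals, and a *wire* is a single net with two.

This list is finite. Each network can therefore be drawn as a diagram in a square *tile* of one fixed side, with terminals at the midpoints of the sides. If the terminal values satisfy the intended relation, the inner nets can be given values that make all residuals zero, and these are fixed linear combinations of the terminal values. Conversely, for arbitrary values on the nets, the defect in the intended relation is a fixed linear combination of the residuals in the tile.

Let $B=\lfloor\log_2R\rfloor+1$. A row of $M$ has at most $9K$ nonzero entries. By Horner's rule, $(Mz)_e$ is obtained from zero by at most $T=10KB$ operations $s\mapsto2s$ and $s\mapsto s\pm z_v$, of which at most $B$ are doublings.

Surround the grid by a ring of empty cells, and replace each cell by a square of $\Delta\times\Delta$ tiles, where $\Delta=9K(T+2)$. Divide the cells into nine classes according to their coordinates modulo $3$. Reserve in each square $2K$ rows and $K$ groups of $T+2$ consecutive columns, in such a way that different classes use disjoint relative positions. For each cell $q$, draw the following segments in its reserved rows and columns.

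1. Each unknown $v$ of $q$ receives a row, with a horizontal segment spanning $q$ and its two horizontal neighbors.
2. Each equation $e$ of $q$ receives a row and a group of columns. Its horizontal segment consists of the constant $0$, one tile for each Horner operation, and the constant $f_e$. The adder in this last tile is $a_e$.
3. Each operation $s\mapsto s\pm z_v$ is an accumulation tile. Through it passes a vertical segment spanning $q$ and its two vertical neighbors.

Parallel segments are disjoint, because distinct cells of the same class are at distance at least three. By property (b), the vertical segment of an operation involving $z_v$ meets the segment of $v$. Put a junction there. Put crossings at all remaining intersections and wires on the rest of the segments. Merge the terminal nets of consecutive tiles of a segment, and let $\nu_v$ be the net at the left end of the segment of $v$.

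The diagram has side $O(m\Delta)=O(mK^2\log R)$ and can be written down tile by tile. Each vertical segment has only one junction. Every net therefore stays within a bounded number of cells and has at most $R^C$ points.

To prove (i), give the value $z_v$ to the segment of $v$ and to the vertical segments joined to it. Give the successive Horner values to the segment of each equation, and fill in the inner nets. All residuals vanish. Each value is a combination, with coefficients at most $R^C$, of unknowns within a bounded number of cells. Since each cell meets at most $R^C$ nets, $\|\xi^*\|\le R^C\|z\|$.

To prove (ii), put $\tilde z_v=\xi_{\nu_v}$ and follow the tile relations from the nets $\nu_v$ to the end of the segment of $e$. This expresses $(M\tilde z-f)_e$ as a combination of residuals of adders within two cells of $e$, with coefficients $O(2^BT)$. The resulting linear map from $r(\xi)$ to $M\tilde z-f$ has entries at most $R^C$, and at most $R^C$ nonzero entries in each row and column. Its norm is thus at most $R^C$, and $\|M^{-1}\|\le R$ gives (ii). $\square$

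**6.2. Proof of (2.6).** Consider interpolation in one variable at the point $6s$, $0\le s\le1$, from the nodes $6l$, $-k<l\le k$.

Every Lagrange weight has modulus at most one. Indeed, the denominator of weight $l$ has modulus $(k+l-1)!\,(k-l)!\ge k!\,(k-1)!$. The numerator $\prod_{l'\ne l}|s-l'|$ is largest for $l=0$ or $l=1$, and these two cases are exchanged by $s\mapsto1-s$. For $l=0$ it equals

$$(k-s)\prod_{l'=1}^{k-1}(l'^2-s^2)\le k!\,(k-1)!.$$

Next,

$$\prod_{-k<l\le k}|s-l|=\prod_{l=1}^k(l-s)(l-1+s)\le\prod_{l=1}^k\big(l-\tfrac12\big)^2\le\frac{(2k)!}{4^k}.$$

By the Hermite–Genocchi formula, the divided differences of order $2k$ of $t\mapsto e^{\mathrm i\theta_1t}$ have modulus at most $|\theta_1|^{2k}/(2k)!$. The interpolation error for this function is therefore at most $(3|\theta_1|)^{2k}$.

Taking tensor products, we obtain $\|Pe_\theta\|_\infty\le4k^2$ for all $\theta\in[-\pi,\pi]^2$. If $\|\theta\|_\infty\le1/6$, we also obtain $\|e_\theta-Pe_\theta\|_\infty\le3\cdot4^{-k}$. If $\|\theta\|_\infty>1/6$, then $\hat A(\theta)\le3e^{-w^2/72}$ by (2.1). In both cases

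$$\|(I-P)Ae_\theta\|_\infty\le15k^2e^{-w^2/72}.$$

The operators $P$ and $A$ commute with translations by $6\mathbb Z^2$. They therefore preserve the mutually orthogonal $36$-dimensional spaces spanned by the $e_\theta$ with $\theta$ in a fixed class modulo $(\pi/3)\mathbb Z^2$. On each such space, the spectral norm is at most the Frobenius norm, which is at most $6$ times the corresponding bound above. Thus $\|P\|\le24k^2$ and

$$\|A(I-P^T)\|=\|(I-P)A\|\le90k^2e^{-w^2/72}.\qquad\square$$
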